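\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Hot Spots in Spectral Clustering at bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} DePavia and Steinerberger conjectured that spectral clustering is most reliable where the eigenvector is largest. We prove this for the stochastic block model with bounded average degree, everywhere above the Kesten--Stigum threshold, where every algorithm mislabels a positive fraction of the vertices. The main result describes \emph{every} entry of the informative eigenvectors of the non-backtracking matrix. Earlier entrywise results for block models needed degrees of order at least $\log n$. For two clusters with edge probabilities $a/n$ and $b/n$ we then find the error exponent among the $k$ largest entries. The first mistake occurs at rank $\exp(\Theta(\log n/(\log\log n\cdot\log\log\log n\cdots)))$. One round of voting by the hot spots postpones it to rank $(a/b)^{(1-\eps)\log n/\log\log n}$, and no algorithm improves on this exponent.
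\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.}
Spectral clustering splits a graph by the signs of an eigenvector and discards the sizes of the entries. DePavia and Steinerberger \cite{ds} proposed that the sizes measure confidence, and viewed this as a discrete relative of Rauch's Hot Spots conjecture. We paraphrase their questions.

\begin{quote}
\textit{Hot Spots.} Are mistakes much rarer among the vertices with the most extreme entries than in the graph as a whole? Do these vertices have unusually many neighbors in their own cluster?
\end{quote}
\begin{quote}
\textit{Propagation.} If so, can these vertices be used to label others better?
\end{quote}

Their theorem concerns the stochastic block model with fixed edge probabilities, in which the eigenvector makes no mistakes at all. The questions matter most when mistakes are unavoidable. We therefore go to the other extreme: two clusters, with edge probability $a/n$ inside and $b/n$ across, for constants $a>b>0$. Put
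$$ d=\frac{a+b}{2},\qquad \mu=\frac{a-b}{2}.$$
A positive fraction of the vertices is now isolated. One can beat random guessing exactly when $\mu^2>d$, the Kesten--Stigum condition \cite{mas,mns1,mns2}. The extreme eigenvalues of the adjacency matrix are governed by the largest degrees \cite{ksud}, and the spectral method that reaches the threshold uses the non-backtracking matrix instead \cite{blm,krz}. We study its eigenvector.

\subsection{The Main Idea.}
One expects the entry at a vertex $u$ to be the result of a poll: add the true labels $\pm1$ at distance $t$ from $u$ and divide by $\mu^t$. This is the Kesten--Stigum martingale \cite{ks}. The expectation is known to be correct in an $\ell^2$ sense, but an $\ell^2$ estimate allows an exceptional set of vertices, and the hot spots could all lie in it.

We show that there are no exceptions. Cut out a ball of radius $\ell$ around $u$. Its boundary is a random sample of about $d^\ell$ vertices from the rest of the graph, and each of them influences $u$ with weight $\mu^{-\ell}$. Square-root cancellation multiplies anything unexplained by $(\sqrt d/\mu)^{\ell}$, which is small precisely above the threshold. We apply this to the rows of a resolvent while moving the spectral parameter from infinity to a small loop around $\mu$.

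It then remains to ask how a poll becomes large. The cheapest way is for $u$ to have some large number $\Psi$ of neighbors in its own cluster, each of which has about $\log\Psi$ such neighbors, and so on. Reversing the label of $u$ costs a factor $b/a$ for each neighbor, so the error rate is about $(b/a)^{\Psi}$.

\subsection{Related results.}
The entrywise analysis of eigenvectors in block models is due to Abbe, Fan, Wang and Zhong \cite{afwz}; see \cite{dls} for Laplacians. These results, like \cite{ds}, need expected degrees of order $\log n$ or more. At bounded degree, Bordenave, Lelarge and Massouli\'e \cite{blm} located the outlying non-backtracking eigenvalues and approximated their eigenvectors in $\ell^2$; this was extended and made quantitative in \cite{sm}. Stephan and Zhu \cite{sz} and Dong and McKenzie \cite{dm} obtained $\ell^2$ results for the Bethe Hessian. We know of no earlier entrywise description in this regime, even for the leading eigenvector of an Erd\H{o}s--R\'enyi graph, which was proposed in \cite{mzn} as a centrality measure that avoids localization.

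Several of our tools are borrowed. Resampling the boundary of a ball inside a continuity argument for the resolvent is the strategy of Bauerschmidt, Huang and Yau \cite{bhy,hy} for random regular graphs. Neighborhood estimates like Lemma \ref{lem:graph} go back to \cite{mas,blm}. Reading off the tails of a branching process from its functional equation is classical \cite{bb}, and so is improving an estimate by a vote among neighbors \cite{abh}. The smallest \emph{overall} error is attained by belief propagation \cite{mns3,yp}; our concern is the error on the best $k$ vertices.

\section{Results}

\subsection{Stochastic Block Model.}
The first result holds for any number of clusters. Fix a probability vector $\pi$ on $\{1,\dots,r\}$ and a symmetric $r\times r$ matrix $P$, both with positive entries, such that $\sum_jP_{ij}\pi_j=d>1$ for every $i$. The $n$ vertices of $G$ receive independent types $\sigma_u$ with law $\pi$. Each pair $u,v$ is then joined independently with probability $p_{uv}=P_{\sigma_u\sigma_v}/n$. Let $\mathcal B$ be an orthonormal basis of $L^2(\pi)$ of real eigenfunctions of $(P_{ij}\pi_j)$, with eigenvalues $\mu_f\in[-d,d]$, so that
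$$P_{ij}=\sum_{f\in\mathcal B}\mu_ff(i)f(j).$$
We identify $f$ with the vector $f_u=f(\sigma_u)$. In the \emph{two-cluster model} of \S1, $\mathcal B$ consists of $\mathbf 1$ and the vector $\bg\in\{-1,1\}^n$ of labels, with eigenvalues $d$ and $\mu$.

Let $A$ and $D$ be the adjacency and degree matrices. Let $A^{(t)}_{uv}$ count the non-backtracking walks of length $t$ from $u$ to $v$. The non-backtracking matrix acts on directed edges: $B_{(u,v),(x,y)}=1$ if $v=x$ and $y\neq u$, and $0$ otherwise. A vector $\xi$ on directed edges gives a vector on vertices, $(\Sigma\xi)_u=\sum_{w\sim u}\xi(u,w)$. We abbreviate `with probability tending to one' by w.h.p. The one deep fact that we quote is the following.

\begin{quote}
\cite[Theorems 3 and 4]{blm} W.h.p., for each eigenvalue $\mu$ of $(P_{ij}\pi_j)$ with $\mu^2>d$ and multiplicity $m$, the matrix $B$ has exactly $m$ eigenvalues $\mu+o(1)$, counted with multiplicity. All its other eigenvalues have modulus at most $\sqrt d+o(1)$.
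\end{quote}

Let $\mathcal V_\mu$ be the image under $\Sigma$ of the sum of the generalized eigenspaces of these $m$ eigenvalues. It contains the vectors used for clustering.

\subsection{The Main Result.}
Put $\ell=2\lfloor\frac1{200}\log_dn\rfloor$.

\begin{theorem}[Every entry]\label{thm:main}
Let $\mu$ be an eigenvalue of $(P_{ij}\pi_j)$ with $\mu^2>d$. There is a constant $C$ such that, w.h.p., $\mathcal V_\mu$ has a basis $\{v^g: g\in\mathcal B,\ \mu_g=\mu\}$ with
\begin{equation}\label{eq:main}
\big\|v^g-\mu^{-t}A^{(t)}g\big\|_\infty\le(\log n)^C\Big(\frac{d}{\mu^2}\Big)^{t/2}\qquad\mbox{for all } 0\le t<\ell .
\end{equation}
Moreover, every $v\in\mathcal V_\mu$ satisfies $\|v\|_\infty\le(\log n)^Cn^{-1/2}\|v\|_2$.
\end{theorem}

For $t=1$ the approximation is $Ag/\mu$, the expression that appears in \cite{afwz,ds}. At bounded degree one step is not enough, but for $t$ of order $\log n$ the error is a negative power of $n$ at every vertex. The case $r=1$ shows that the non-backtracking centrality of a supercritical Erd\H{o}s--R\'enyi graph is completely delocalized.

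\subsection{Some Implications.}
We return to two clusters with $\mu^2>d$. Let $\lambda=\mu+o(1)$ be the second eigenvalue of $B$, let $\xi$ be a real eigenvector, and put $\bv=\Sigma\xi$. The eigenvalue equation gives
\begin{equation}\label{eq:edge}
\lambda\,\xi(u,w)=\frac{\bv(w)-\bv(u)/\lambda}{1-\lambda^{-2}},\qquad \big(D+(\lambda^2-1)I\big)^{-1}A\bv=\lambda^{-1}\bv ,
\end{equation}
so $\bv$ is also an eigenvector of a regularized random walk matrix. We scale it so that $\|\bv\|_2^2=n\mu^2/(\mu^2-d)$. Since the names of the clusters are arbitrary, we choose its sign so that $\langle\bv,\bg\rangle\geq0$. We will see that \eqref{eq:main} then holds for $\bv$ and $\bg$.

\subsubsection{Hot Spots.}
Consider the Galton--Watson tree whose root has label $+1$ and in which each vertex has $\mathrm{Poisson}(a/2)$ children with its own label and $\mathrm{Poisson}(b/2)$ with the other. Let $X_t$ be $\mu^{-t}$ times the sum of the labels in generation $t$, let $X=\lim X_t$, and let $\Lambda(s)=\log\E e^{sX}$. For $L>0$ define
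$$\Psi(L)=\Lambda(s),\qquad\mbox{where $s>0$ solves}\quad s\Lambda'(s)-\Lambda(s)=L.$$
We will show that
\begin{equation}\label{eq:psi}
\Psi(L)\asymp\frac{L}{\log L\cdot\log\log L\cdot\log\log\log L\cdots}\qquad\mbox{as } L\to\infty,
\end{equation}
where the product stops before the first factor that is at most 1. Call the $k$ vertices with the largest values of $|\bv|$ the \emph{top $k$}. Let $\mathrm{err}(k)$ be the number of them at which the sign of $\bv$ differs from $\bg$.

\begin{theorem}[Hot Spots]\label{thm:hot}
For every $\eps>0$ there are $\delta,c>0$ with the following property. Let $k=k(n)$ satisfy $1\le k\le\delta n$ and put $L=\log(n/k)$. Then w.h.p.
$$\Big\lfloor k\,(b/a)^{(1+\eps)\Psi(L)}\Big\rfloor\le\mathrm{err}(k)\le k\,(b/a)^{(1-\eps)\Psi(L)}.$$
Moreover, w.h.p. all but at most $ke^{-c\Psi(L)}$ of the top $k$ have between $(1-\eps)\Psi(L)$ and $(1+\eps)\Psi(L)$ neighbors in their own cluster and at most $\eps\Psi(L)$ in the other.
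\end{theorem}

Thus the error rate on the top $\delta n$ tends to zero with $\delta$, however close we are to the threshold, while the overall error rate is a positive constant. The theorem also reaches the very top of the ranking. Let $\log^*n$ be the number of logarithms needed to bring $n$ below 1.

\begin{corollary}\label{cor}
W.h.p. the first misclassified vertex has rank $(a/b)^{(1+o(1))\Psi(\log n)}$, and
$$\|\bv\|_\infty\asymp\frac{\log n}{\mu^{\log^*n}}.$$
\end{corollary}

Note that the hottest vertex is not one of the largest hubs: its degree is $(1+o(1))\Psi(\log n)=o(\log n/\log\log n)$.

\subsubsection{Propagation.}
Fix a level $\tau>0$ and let only the hot neighbors of $u$ vote, after removing the influence of $u$ itself as in \eqref{eq:edge}:
$$\bw(u)=\#\{w\sim u:\lambda\xi(u,w)>\tau\}-\#\{w\sim u:\lambda\xi(u,w)<-\tau\}.$$

\begin{theorem}[One vote is optimal]\label{thm:vote}
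For every $\eps>0$ there are $\tau,\delta>0$ with the following property. Let $1\le k\le\delta n$ and $L=\log(n/k)$.
\begin{enumerate}
\item W.h.p. the sign of $\bw$ makes at most $k\,(b/a)^{(1-\eps)L/\log L}$ mistakes on the $k$ vertices with the largest values of $|\bw|$.
\item Any procedure that sees $G$, selects $k$ vertices and labels them makes w.h.p. at least $\lfloor k\,(b/a)^{(1+\eps)L/\log L}\rfloor$ mistakes, under both namings of the clusters.
\end{enumerate}
\end{theorem}

In particular, the largest number of vertices that can be labeled without any mistake is
$$n^{(\log(a/b)+o(1))/\log\log n}$$
throughout the range $\mu^2>d$, and this is achieved in polynomial time. By \eqref{eq:psi}, the ranking by $|\bv|$ misses the optimal exponent by a slowly growing factor, which the vote removes. Our results concern error exponents. We do not prove that the probability of a correct label is monotone in $|\bv(u)|$ over its whole range, as the most literal form of the conjecture in \cite{ds} would have it.

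\section{Proof of the Main Theorem}

\subsection{Preliminaries}
Constants $c,C$ depend only on the model. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log n)^CY$. An event is \emph{overwhelming} if its failure probability decays faster than any power of $n$. The pairing $\langle x,y\rangle=\sum x_uy_u$ is bilinear. The ball and sphere of radius $j$ around $u$ are $V_j(u)$ and $S_j(u)$. Note that $\ell$ is even and $d^\ell\le n^{1/100}$.

We use Bernstein's inequality in the following form \cite[Theorem 1.6]{tropp}. If $Z_i$ are independent centered vectors in $\mathbb C^m$, $m\le n$, with $\|Z_i\|_2\le\beta$ and $\sum\E\|Z_i\|_2^2\le s^2$, then overwhelmingly $\|\sum Z_i\|_2\le s\log n+\beta\log^2n$.

Let $\mathcal T_j$ be the first $j$ generations of the tree whose root type has law $\pi$ and in which a vertex of type $i$ has $\mathrm{Poisson}(P_{ii'}\pi_{i'})$ children of type $i'$. Let $G_j(u)$ be the rooted graph, with types, formed by the edges that meet $V_{j-1}(u)$.

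\begin{lemma}\label{lem:tree}
Let $j\le\ell$ and let $\mathsf t,\mathsf t'$ be rooted typed trees with at most $n^{1/10}$ vertices. Then
$$\Prob(G_j(u)\cong\mathsf t)=(1+O(n^{-3/4}))\,\Prob(\mathcal T_j\cong\mathsf t).$$
This remains true if we condition on the type of the root or delete up to $\log^2n$ other prescribed vertices. For $u\ne u'$, the probability that $G_j(u)\cong\mathsf t$ and $G_j(u')\cong\mathsf t'$ are disjoint is $(1+O(n^{-3/4}))\Prob(\mathcal T_j\cong\mathsf t)\Prob(\mathcal T_j\cong\mathsf t')$.
\end{lemma}

\begin{proof}
Let $\mathsf t$ have $m$ vertices, $m_0$ of them at depth less than $j$. Up to factors $1+O(n^{-3/4})$ we have the following. There are $n^{m-1}/|\mathrm{Aut}\,\mathsf t|$ placements of $\mathsf t$. Each has the right types and edges with probability $n^{1-m}\prod\pi\prod P$, the products being over vertices and edges. No further edge meets the $m_0$ inner vertices with probability $e^{-dm_0}$, because each outside vertex is independently adjacent to one of them with probability $dm_0/n+O(m^2/n^2)$. The product of these three quantities is $\Prob(\mathcal T_j\cong\mathsf t)$. The other statements follow from the same count.
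\end{proof}

A \emph{lollipop from $u$} is a path starting at $u$ together with one more edge from its last vertex to an earlier one. A fixed tree with $m$ vertices is present in $G$ with probability $(d/n)^{m-1}$, and each further edge costs a factor at most $C/n$. Hence
\begin{equation}\label{eq:lolli}
\E\,\#\{\mbox{lollipops with at most $m$ vertices}\}\le Cm^2d^m.
\end{equation}
If $G[V_j(u)]$ has a cycle, then it contains a lollipop from $u$ with at most two vertices at each distance from $u$. If $K$ is a lollipop or a single vertex and $x\in K$, let $Y^f_j(x,K)$ be the sum of $f$ over the vertices at distance $j$ from $x$ in the graph $G-(K\setminus\{x\})$. Write $Y_j^f(u)=Y_j^f(u,\{u\})$.

\begin{lemma}\label{lem:graph}
W.h.p. the following hold for all $u$ and all $f,h\in\mathcal B$.
\begin{enumerate}
\item[(a)] $|V_j(u)|\prec d^j$ for $j\le4\ell$.
\item[(b)] $G[V_{2\ell}(u)]$ has at most one cycle, and it has none for all but $n^{1/10}$ vertices $u$.
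\item[(c)] $Y^f_{j+1}(x,K)-\mu_fY^f_j(x,K)\prec d^{j/2}$ for $j\le\ell$, whenever $K\subset G$ is a vertex or a lollipop with at most $2\ell$ vertices and $x\in K$.
\item[(d)] For $j\le\ell$, the averages over $u$ of $h_uY_j^f(u)$ and of $Y_j^f(u)^2$ are within $O(n^{-1/4})$ of their expectations on the tree. The first of these expectations is $\delta_{fh}\mu_f^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Overwhelmingly the type frequencies are within $n^{-1/2}\log n$ of $\pi$; condition on such types. Explore from $x$ level by level, and suppose that level $j$ has $s_j$ vertices and that at most $n^{1/10}$ vertices have been seen or deleted. Each unseen $w$ joins the next level independently, with probability $\sum_vp_{vw}+O(s_j^2/n^2)$, the sum being over level $j$. So $Y^f_{j+1}$ has conditional mean $\mu_fY^f_j+O(1)$ and variance $O(s_j)$. Overwhelmingly, then,
$$|Y^f_{j+1}-\mu_fY^f_j|\le C\big(\sqrt{s_j}\log n+\log^2n\big).$$
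The same bound for the constant function gives $\sqrt{s_{j+1}}\le\sqrt{ds_j}+C\log n$, so $s_j\prec d^j$ for $j\le4\ell$. This proves (a), which is in fact overwhelming and holds for the tree as well. The graph $G-(K\setminus\{x\})$ does not involve the edges of $K$, so (c) follows by a union bound using \eqref{eq:lolli}.

A ball of radius $2\ell$ with two cycles contains a tree with at most four branches and $8\ell+1$ vertices, together with two more edges. The expected number of these is at most $\ell^Cd^{8\ell}/n=o(1)$. With \eqref{eq:lolli} this gives (b).

For (d), by (a) and (b) we may keep only those $u$ for which $G_j(u)$ is a tree with at most $n^{1/50}$ vertices. The summands are then $O(n^{1/25})$. By Lemma \ref{lem:tree} and (a), the average has the stated mean up to $O(n^{-1/2})$, and variance $O(n^{2/25-3/4})$. Chebyshev's inequality and a union bound over $j$ finish the proof.
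\end{proof}

We record two consequences of (c). First, $Y_j^f(x,K)\prec\max(|\mu_f|,\sqrt d)^j$. Second, if $\mu_f^2>d$, then
\begin{equation}\label{eq:cauchy}
\mu_f^{-j'}Y^f_{j'}(x,K)-\mu_f^{-j}Y^f_j(x,K)\prec(d/\mu_f^2)^{j/2}\qquad(j\le j'\le\ell).
\end{equation}

\subsection{Cutting out a ball.}
All graphs below have the same $n$ vertices; vertices not mentioned are isolated. For a graph $\Gamma$ and $|z|>1$ put
$$M_\Gamma(z)=I+\frac{D_\Gamma-zA_\Gamma}{z^2-1},\qquad R_\Gamma(z)=M_\Gamma(z)^{-1}.$$
These are complex symmetric matrices, and $M_\Gamma-I$ is a sum over the edges of $\Gamma$. The identities $A^2=A^{(2)}+D$ and $AA^{(t)}=A^{(t+1)}+(D-I)A^{(t-1)}$, $t\ge2$, show that
\begin{equation}\label{eq:series}
R_\Gamma(z)=\sum_{t\ge0}z^{-t}A_\Gamma^{(t)}
\end{equation}
whenever the series converges. If $\Gamma$ has at most one cycle, then there are at most two non-backtracking walks of a given length between two given vertices, so it converges for all $|z|>1$.

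Fix $\mu$ as in Theorem \ref{thm:main} and put
$$\rho=|\mu|e^{-\pi/\ell},\qquad\theta=(\sqrt d/\rho)^\ell,\qquad\Omega=e^{\sqrt{\log n}}.$$
Then $n^{-1/200}\le\theta\le n^{-c}$. This is where we use $\mu^2>d$. We let $z$ range over the connected curve
$$\mathcal C=\{s\mu e^{i\pi/\ell}:1\le s\le n\}\cup\mathcal C_0,\qquad\mathcal C_0=\{\mu e^{\zeta/\ell}:|\zeta|=\pi\},$$
on which $|z|\ge\rho$. Put $q_f=(\mu_f/z)^\ell$. On the ray, $q_f\le0$. On the loop, $q_f$ equals $e^{-\zeta}$ or tends uniformly to $0$ or $\infty$. Therefore
\begin{equation}\label{eq:stable}
|1-q_f|\ge c(1+|q_f|),\qquad\frac{z}{z-\mu_f}=\frac{\sum_{j<\ell}(\mu_f/z)^j}{1-q_f}\prec1\qquad\mbox{on }\mathcal C.
\end{equation}

Assume the conclusions of Lemma \ref{lem:graph} and fix $u$. Let
$$U=V_{\ell-1}(u),\qquad S=S_\ell(u),\qquad T=U\cup S,\qquad H=G[V_{2\ell}(u)].$$
Let $G'$ and $H'$ be $G$ and $H$ with all edges meeting $U$ removed. Write $R=R_G$ and $R'=R_{G'}$; the matrices $R'$ and $R_{H'}$ act as the identity on $U$. The graph $H$ is a breadth-first tree from $u$ plus at most one \emph{extra edge}. We call the distance $|x|$ from $u$ the height of $x$. Let $\|\cdot\|$ be the largest absolute column sum of a matrix; for symmetric matrices it bounds the $\ell^1$, $\ell^2$ and $\ell^\infty$ operator norms. The matrix
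$$W=M_G-M_{G'}=M_H-M_{H'}$$
is supported on $T\times T$ and satisfies $\|W\|\prec1$. Let $\Delta$ be $R'-R_{H'}$ restricted to $S\times S$, which is also its restriction to $T\times T$.\\

\textit{Counting walks.} Let $\mathsf w(x,y)$ be the sum of $\rho^{-\mathrm{length}}$ over the non-backtracking walks in $H$ from $x$ to $y$. It dominates the entries of $R_\Gamma$ for every subgraph $\Gamma$ of $H$, and $\mathsf w(x,y)\le C\rho^{-\mathrm{dist}_H(x,y)}$. We claim that
\begin{equation}\label{eq:walks}
\sum_y\mathsf w(x,y)^2\prec1\quad\mbox{for all }x,\qquad\sum_{y\in T}\mathsf w(x,y)\prec1\quad\mbox{if }|x|\in\{\ell-1,\ell\}.
\end{equation}
The first bound follows from (a). For the second, take a geodesic of length $j$ in $H$ from $x$ to $y\in T$, and let $m$ be the smallest height on it. Then $j\ge(\ell-1-m)+(|y|-m)$, so $|y|-m\le(j+1)/2$. Along the geodesic, the ancestor at height $m$ can change only at the extra edge. So $y$ is within distance $(j+1)/2$ of an ancestor in $T$ of $x$ or of an endpoint of the extra edge. (A vertex counts as its own ancestor.) There are at most $3(\ell+1)$ such ancestors, so by (a) there are $O_\prec(d^{j/2})$ choices of $y$. Summing against $\rho^{-j}$ proves \eqref{eq:walks}.\\

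\textit{The first exit from the ball.} Put $c_x=(R_{G[U]})_{ux}$ for $x\in U$. Define a vector $y^0$, supported on $T$, by
$$y^0_x=c_x\quad(x\in U),\qquad y^0_w=\frac1z\sum_{|x|=\ell-1}c_xA_{xw}\quad(w\notin U).$$
Condition on the types, on $U$, on $G[U]$ and on $G'$. Then $R'$ and the $c_x$ are fixed, while the edges from $S_{\ell-1}(u)$ to $U^c$ are still independent with probabilities $p_{xw}$. The conditional mean of the restriction $y^0_S$ is
$$\bar y=\frac1n\sum_{f\in\mathcal B}\alpha_f(u)\,f1_{U^c},\qquad\mbox{where}\quad\alpha_f(u)=\frac{\mu_f}{z}\sum_{|x|=\ell-1}c_xf_x .$$
Suppose that $R'$ exists, and let $\gamma=\max_v\|R'e_v\|_2$. Suppose also that $G[U]$ has at most one cycle and $|U|\prec d^\ell$. Then overwhelmingly, for all $v$ and all $g\in\mathcal B$,
\begin{gather}
\|R'(y^0_S-\bar y)\|_2\prec\theta\gamma,\qquad\langle y^0_S-\bar y,R'g\rangle\prec\theta\|R'g\|_\infty,\label{eq:conc}\\
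\#\{w\in S:|R'_{vw}|>n^{-1/4}\gamma\}\le\log n.\label{eq:sparse}
\end{gather}
Indeed, \eqref{eq:conc} is Bernstein's inequality, since $|c_x/z|\le C\rho^{-\ell}$ for $|x|=\ell-1$ and $\sum_{x,w}p_{xw}\prec d^\ell$. For \eqref{eq:sparse}, at most $n^{1/2}$ entries in a row of $R'$ are that large, and each vertex falls in $S$ independently with probability $O_\prec(d^\ell/n)$. By a union bound we may assume \eqref{eq:conc} and \eqref{eq:sparse} for all $u$ and all $z$ in a fixed $n^{-5}$-net of $\mathcal C$.\\

\textit{Two local quantities.} Put $F_g(u)=\sum_{x\in U}c_xg_x$. Let $K$ be the lollipop from $u$ in $G[U]$, or $K=\{u\}$ if $G[U]$ is a tree. Then $G[U]$ is $K$ with a tree attached at each vertex, and a non-backtracking walk from $u$ that enters one of these trees never returns. With $j_x=\ell-1-|x|$, this gives
\begin{equation}\label{eq:Falpha}
F_g(u)=\sum_{x\in K}c_x\sum_{j\le j_x}z^{-j}Y_j^g(x,K),\qquad\alpha_f(u)=\frac{\mu_f}{z}\sum_{x\in K}c_xz^{-j_x}Y^f_{j_x}(x,K).
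\end{equation}
Since $|c_x|\le C|z|^{-|x|}$, part (c) of Lemma \ref{lem:graph} yields
\begin{equation}\label{eq:sizes}
F_g(u)\prec\omega_g:=1+(|\mu_g|/\rho)^\ell,\qquad\alpha_f(u)\prec1+|q_f|.
\end{equation}
Parts (b) and (d) yield, for $h\in\mathcal B$,
\begin{equation}\label{eq:avg}
\frac{\langle h,F_g\rangle}{n}=\delta_{hg}\sum_{j<\ell}\Big(\frac{\mu_g}{z}\Big)^j+O_\prec(n^{-1/4}),\qquad\frac{\langle h,\alpha_f\rangle}{n}=\delta_{hf}\,q_f+O_\prec(n^{-1/4}).
\end{equation}

\subsection{A Lemma.}
The next statement is the core of the paper.

\begin{lemma}\label{lem:key}
W.h.p., $R(z)$ exists for all $z\in\mathcal C$, and for all $u$ and all $g\in\mathcal B$,
\begin{equation}\label{eq:key}
(R(z)g)_u=F_g(u)+\frac{z}{z-\mu_g}\,\alpha_g(u)+O_\prec(\theta\omega_g).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $R'$ and $\Delta$ depend on $u$. Let $\Xi(z)$ be the maximum, over all $u,v$ and $g\in\mathcal B$, of
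$$\|Re_v\|_2,\qquad\|R'e_v\|_2,\qquad\rho^\ell\|\Delta\|,\qquad d^{-\ell}\|R'g\|_\infty,$$
with $\Xi=\infty$ if one of the inverses does not exist. We will show, for $z$ in the net, that
\begin{equation}\label{eq:boot}
\Xi(z)\le\Omega\qquad\mbox{implies}\qquad\Xi(z)\prec1\ \mbox{ and \eqref{eq:key}.}
\end{equation}
This suffices. At the far end of the ray we have $\|M_\Gamma-I\|\prec1/n$ for all $\Gamma\subset G$, so $\Xi=O(1)$ there. If $\Xi(z)\prec1$, then $R$ and $R'$ have operator norm $O_\prec(\sqrt n)$. By the Neumann series, moving $z$ by $O(n^{-5})$ then changes $\Xi$ and both sides of \eqref{eq:key} by at most $1/n$. So we can walk along the net through all of $\mathcal C$.

Assume now that $\Xi(z)\le\Omega$. Recall that $\theta\Omega^C\le 1$ for large $n$.\\

\textit{The first step: an exact formula.} Put $y=M_{G'}Re_u=e_u-WRe_u$. This vector is supported on $T$, and
$$Re_u=R'y.$$
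We compare it with $y^H=M_{H'}R_He_u$. We have $(I+WR')y=e_u=(I+WR_{H'})y^H$, and the inverse of $I+WR_{H'}$ is $I-WR_H$. Hence
$$y=y^H-\Theta\Delta y,\qquad\mbox{where}\quad\Theta=W-WR_HW.$$
The matrix $\Theta$ is symmetric. For $w\in S$, the vector $We_w$ is supported at heights $\ell-1$ and $\ell$. So \eqref{eq:walks} gives $\|\Theta e_w\|_1\prec1$ for $w\in S$, and $\|\Theta e_v\|_2\prec1$ for all $v$.

Split each non-backtracking walk from $u$ after its last edge that meets $U$. This shows that $y^H_x$ is the sum of $z^{-\mathrm{length}}$ over the non-backtracking walks in $H$ from $u$ to $x$ that are trivial or whose last edge meets $U$. In particular $\|y^H_S\|_\infty\le C\rho^{-\ell}$. The walks counted by $y^H$ but not by $y^0$ first leave $U$ at some $w\in S$, continue, and end in $T$. Such a walk either enters $w$ by the extra edge, or moves away from the root until it uses the extra edge. In both cases $w$ is an ancestor of an endpoint of that edge, which leaves at most two choices. By \eqref{eq:walks}, $\|y^H-y^0\|_1\prec\rho^{-\ell}\le\theta$.

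Since $\|\Delta\|\le\Omega\rho^{-\ell}$, the restriction of $\Theta\Delta$ to $S\times S$ has $\ell^\infty$ operator norm at most $1/2$. Thus $\|y_S\|_\infty\le C\rho^{-\ell}$, and so $\|y_S\|_1\prec(d/\rho)^\ell$ and $\|y_S\|_2\prec\theta$. It follows that $\|\Delta y\|_1\prec\Omega\theta^2$ and $\|\Delta y\|_2\prec\Omega\theta\rho^{-\ell}$. Altogether,
\begin{equation}\label{eq:y}
\|y_S\|_\infty\le C\rho^{-\ell},\qquad\|y-y^H\|_\infty\prec\rho^{-\ell},\qquad\|y-y^0\|_1\prec\theta .
\end{equation}

\textit{The second step: the rows of $R$.} We have
$$Re_u=y^0_U+R'\bar y+R'(y^0_S-\bar y)+R'(y-y^0).$$
The first term has $\ell^2$ norm $O_\prec(1)$ by \eqref{eq:walks}. The second has norm $O_\prec(n^{-1/2}d^{2\ell}\Omega)$, because $\alpha_f(u)\prec d^\ell$ and $\|R'f\|_\infty\le d^\ell\Omega$. The last two have norm $O_\prec(\theta\Omega)$ by \eqref{eq:conc} and \eqref{eq:y}. Hence $\|Re_u\|_2\prec1$, for every $u$.\\

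\textit{The third step: the rows of $R'$.} We use the identity $R'=(I+R'W)R$. For $w\in S$,
$$\sum_{x\in T}|R'_{wx}|\le\|\Delta\|+\sum_{x\in S}\mathsf w(w,x)\prec1.$$
So row $w$ of $I+R'W$ has $\ell^1$ norm $O_\prec(1)$, and $R'_{wv}\prec1$ for all $w\in S$ and all $v$. By symmetry and \eqref{eq:sparse},
\begin{equation}\label{eq:l1}
\sum_{w\in S}|R'_{vw}|\prec1+|S|n^{-1/4}\Omega\prec1\qquad\mbox{for all }v.
\end{equation}
Therefore \emph{every} row of $I+R'W$ has $\ell^1$ norm $O_\prec(1)$. We conclude that
\begin{equation}\label{eq:prime}
\|R'e_v\|_2\prec1,\qquad\|R'g\|_\infty\prec\|Rg\|_\infty .
\end{equation}

\textit{The fourth step: the matrix $\Delta$.} If $v\in U$, then $R_{uv}-(R_H)_{uv}=y_v-y^H_v\prec\rho^{-\ell}$. If $v\notin U$, then $R_{uv}=\sum_{w\in S}R'_{vw}y_w\prec\rho^{-\ell}$ by \eqref{eq:y} and \eqref{eq:l1}, and also $(R_H)_{uv}\prec\rho^{-\ell}$. Walks of length less than $\ell$ that start in $T$ stay in $H$, so
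$$(R_H)_{xv}=\sum_{t<\ell}z^{-t}A^{(t)}_{xv}+O(\rho^{-\ell})\qquad\mbox{for }x\in T.$$
Taking $x=u$, we see that $R_{uv}=\sum_{t<\ell}z^{-t}A^{(t)}_{uv}+O_\prec(\rho^{-\ell})$. This holds for every $u$, so all entries of $R-R_H$ in $T\times T$ are $O_\prec(\rho^{-\ell})$. Now
$$R'-R_{H'}=(I+R'W)(R-R_H)(I+WR_{H'}).$$
The rows of the first factor and the columns of the last factor that are indexed by $S$ are supported on $T$ and have $\ell^1$ norm $O_\prec(1)$. So every entry of $\Delta$ is $O_\prec(\rho^{-\ell})$. A component of $H'$ contains at most two vertices of $S$. By \eqref{eq:sparse}, all but $\log n+2$ entries in a row of $\Delta$ are therefore $O_\prec(n^{-1/4})$. Hence
$$\|\Delta\|\prec\rho^{-\ell}+d^\ell n^{-1/4}\prec\rho^{-\ell}.$$

\textit{The fifth step: the vector $Rg$.} Put $\phi=\|Rg\|_\infty$ and $m_{fg}=\langle f,Rg\rangle/n$. By symmetry $(Rg)_u=\langle y,R'g\rangle$, so \eqref{eq:conc}, \eqref{eq:y} and \eqref{eq:prime} give
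$$(Rg)_u=F_g(u)+\langle\bar y,R'g\rangle+O_\prec(\theta\phi).$$
We have $\langle f,(R'-R)g\rangle=\langle R'f,WRg\rangle\prec d^{2\ell}\Omega\phi$ and $\langle f1_U,R'g\rangle\prec d^\ell\phi$. Since $d^{3\ell}\Omega/n\le\theta$, it follows that
\begin{equation}\label{eq:self}
(Rg)_u=F_g(u)+\sum_{f\in\mathcal B}\alpha_f(u)\,m_{fg}+O_\prec(\theta\phi).
\end{equation}
Multiply by $h_u/n$ and sum over $u$. By \eqref{eq:avg} and $|m_{fg}|\le C\phi$,
$$(1-q_h)\,m_{hg}=\delta_{hg}\sum_{j<\ell}(\mu_g/z)^j+O_\prec(\theta(1+\phi)).$$
By \eqref{eq:stable}, this says that
$$m_{hg}=\delta_{hg}\frac{z}{z-\mu_g}+O_\prec\Big(\frac{\theta(1+\phi)}{1+|q_h|}\Big).$$
Substituting into \eqref{eq:self} and using \eqref{eq:sizes}, we obtain \eqref{eq:key} with error $O_\prec(\theta(1+\phi))$. Taking the maximum over $u$ gives $\phi\prec\omega_g+\theta\phi$, and so $\phi\prec\omega_g$. This proves \eqref{eq:key}. By \eqref{eq:prime} it also gives $\|R'g\|_\infty\prec d^\ell$.\\

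\textit{Summary.} The second, third, fourth and fifth steps bound the four quantities in $\Xi$ by a power of $\log n$. This proves \eqref{eq:boot}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
For $g\in\mathcal B$ with $\mu_g=\mu$ we have $\omega_g=O(1)$. Define
$$v^g=\frac{1}{2\pi i\mu}\oint_{\mathcal C_0}R(z)g\,dz.$$
This vector is real, by conjugation symmetry. The functions $F_g(u)$ and $\alpha_g(u)$ are holomorphic in $|z|>1$. So Lemma \ref{lem:key} and \eqref{eq:Falpha} give
\begin{equation}\label{eq:v}
v^g_u=\alpha_g(u)\big|_{z=\mu}+O_\prec(\theta)=\sum_{x\in K}c_x\,\mu^{-j_x}Y^g_{j_x}(x,K)+O_\prec(\theta),
\end{equation}
where now $c_x=\sum_s\mu^{-s}a_s(x)$ and $a_s(x)\le2$ counts the non-backtracking walks of length $s$ in $K$ from $u$ to $x$. On the other hand, for $t<\ell$,
$$\mu^{-t}(A^{(t)}g)_u=\sum_{x\in K}\sum_{s\le t}\mu^{-s}a_s(x)\,\mu^{-(t-s)}Y^g_{t-s}(x,K).$$
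If $a_s(x)\ne0$, then $s\geq|x|$ and so $t-s\le j_x$. By \eqref{eq:cauchy}, the difference of the two expressions is
$$\prec\theta+\sum_{s\le t}|\mu|^{-s}(d/\mu^2)^{(t-s)/2}+\sum_{s>t}|\mu|^{-s}\prec(d/\mu^2)^{t/2}.$$
This is \eqref{eq:main}.

Let $(\mathsf Tf)(u,w)=f_w$. Then $A^{(t)}=\Sigma B^{t-1}\mathsf T$ for $t\geq1$, so \eqref{eq:series} gives the identity of rational functions $R(z)=I+\Sigma(z-B)^{-1}\mathsf T$. Thus $v^g$ lies in the image under $\Sigma$ of the generalized eigenspaces of the eigenvalues of $B$ inside $\mathcal C_0$, and so $v^g\in\mathcal V_\mu$. By \eqref{eq:avg} and \eqref{eq:v},
$$\langle h,v^g\rangle/n=\delta_{hg}+O_\prec(\theta).$$
So the $v^g$ are linearly independent, and by the quoted theorem their number is at least $\dim\mathcal V_\mu$. They are therefore a basis. The same display shows that $\|\sum\beta_gv^g\|_2\ge c\sqrt n\max|\beta_g|$. Together with the case $t=0$ of \eqref{eq:main}, this proves the last assertion.
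\end{proof}

For two clusters we need two more facts. First, the pole of $R$ at $\lambda$ is simple, so integrating $(z-\mu)R(z)\bg$ over $\mathcal C_0$ gives $\|(\lambda-\mu)v^{\bg}\|_\infty\prec\theta$. Thus $\lambda=\mu+O_\prec(\theta)$. Second, $\E X_j^2=\sum_{i\le j}(d/\mu^2)^i$, so \eqref{eq:v} and Lemma \ref{lem:graph} give $\|v^{\bg}\|_2^2/n=\mu^2/(\mu^2-d)+O_\prec(\theta)$. Hence $\bv=(1+O_\prec(\theta))v^{\bg}$, and \eqref{eq:main} and \eqref{eq:v} hold for $\bv$.

\section{Proof of the Implications}
From now on we work in the two-cluster model.

\subsection{The two tails of $X$.}
Let $\Lambda_t(s)=\log\E e^{sX_t}$. Then $\Lambda_0(s)=s$ and
$$\Lambda_{t+1}(\mu s)=\tfrac a2\big(e^{\Lambda_t(s)}-1\big)+\tfrac b2\big(e^{\Lambda_t(-s)}-1\big).$$
Let $C_0=4d/(\mu^2-d)$ and $s_0=\min(1/2,1/C_0)$. If $\Lambda_t(s)\le s+C_0s^2$ on $[-s_0,s_0]$, then $e^x-1\le x+x^2$ for $|x|\le1$ gives
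$$\Lambda_{t+1}(\mu s)\le\mu s+d(C_0+4)s^2=\mu s+C_0(\mu s)^2\qquad(|s|\le s_0).$$
So this bound holds for all $t$, and the recursion then shows that $\sup_t\Lambda_t(s)<\infty$ for every $s$. Therefore the martingale $X_t$ converges, $\Lambda_t\uparrow\Lambda$, and $\Lambda$ is smooth and strictly convex with $\Lambda'(0)=1$. For $s>0$ and $\Lambda_\pm(s)=\Lambda(\pm s)$ we have
\begin{equation}\label{eq:rec}
\Lambda_\pm(\mu s)=\tfrac a2\big(e^{\Lambda_\pm(s)}-1\big)+\tfrac b2\big(e^{\Lambda_\mp(s)}-1\big).
\end{equation}
Let $N_+$ and $N_-$ be the numbers of children of the root with labels $+1$ and $-1$.

\begin{lemma}\label{lem:tail}
Let $s\Lambda'(s)-\Lambda(s)=L$, and put $\psi=\Lambda(s)=\Psi(L)$, $x=\Lambda'(s)$ and $\eta=\psi^{3/4}/s$. As $L\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] We have \eqref{eq:psi}, and $\Psi(L')\sim\Psi(L)$ whenever $L'\sim L$. Also $x\asymp L\mu^{-\log^*L}$, $\eta\to\infty$ and $\eta=o(x)$.
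\item[(b)] $\Prob(X>x-\eta)\ge e^{-L+\psi^{3/4}/3}$ and $\Prob(|X|>x+\eta)\le2e^{-L-\psi^{3/4}}$.
\item[(c)] $\Prob(X<-x')=e^{-L}(b/a)^{(1+o(1))\psi}$, uniformly for $|x'-x|\le2\eta$.
\item[(d)] For each $\eps>0$ there is $c>0$ such that
$$\Prob\big(X>x-2\eta,\mbox{ and }|N_+-\psi|>\eps\psi\mbox{ or }N_->\eps\psi\big)\le e^{-L-c\psi}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Growth.} Put $J_\pm=s\Lambda_\pm'(s)$, $J=J_+$ and $V=s^2\max_\pm\Lambda_\pm''(s)$. Convexity gives $\Lambda(s)\ge s$, $\Lambda_++\Lambda_-\ge0$ and $J_++J_-\ge0$. By \eqref{eq:rec}, the difference $\Lambda_+-\Lambda_-$ at $\mu s$ equals $\mu(e^{\Lambda_+(s)}-e^{\Lambda_-(s)})$. This is at least $\mu$ times the difference at $s$, provided the latter is nonnegative. Starting from small $s$, we get $\Lambda_+-\Lambda_-\ge2s$. In the same way
$$(J_+-J_-)(\mu s)=\mu\big(e^{\Lambda_+}J_+-e^{\Lambda_-}J_-\big)(s)$$
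gives $J_-\le J_+$, so $|J_-|\le J$. Hence, up to factors $1+O(e^{-s})$,
\begin{equation}\label{eq:growth}
\Lambda(\mu s)=\tfrac a2e^{\Lambda(s)},\qquad\Lambda_-(\mu s)=\tfrac b2e^{\Lambda(s)},\qquad J(\mu s)=\Lambda(\mu s)J(s).
\end{equation}

Define $\Pi(y)=1$ for $y\le1$ and $\Pi(y)=y\,\Pi(\log y)$ for $y>1$. Then $y\Pi'(y)/\Pi(y)$ is bounded, and $\Pi(y)\le y\log^2y$ for $y\ge e$. By \eqref{eq:growth}, the ratio $J/\Pi(\Lambda)$ changes by a factor $1+O(1/s)$ from $s$ to $\mu s$. These factors have a convergent product along geometric sequences, so $J\asymp\Pi(\Lambda)$. In particular $L=J-\Lambda\sim J\asymp\psi\,\Pi(\log\psi)$, which gives \eqref{eq:psi}. Iterating $\log\Lambda(\mu s)=\Lambda(s)+O(1)$ gives $\log^*\Lambda(s)=\log_\mu s+O(1)$. Thus $s\asymp\mu^{\log^*L}$, and the claims about $x=J/s$ and $\eta$ follow.

Differentiating \eqref{eq:rec} twice gives $V(\mu s)\le C\Lambda(\mu s)(J(s)^2+V(s))$. So $V/\Lambda^2$ at $\mu s$ is at most $Ce^{-\Lambda(s)}\Lambda(s)^4\,(1+V(s)/\Lambda(s)^2)$, and hence it is bounded for $s\ge1$. Inserting this into the same inequality gives, for large $s$,
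\begin{equation}\label{eq:var}
V\le C\Lambda\log^4\Lambda .
\end{equation}

\textit{Scaling.} By \eqref{eq:var}, $|(1/\Lambda')'|\le V/J^2\to0$. Hence $\Lambda(s+w/\Lambda'(s))-\Lambda(s)\to w$, locally uniformly in $w$. Put $\beta=x/\psi$. By \eqref{eq:growth}, $\beta\sim\Lambda'(s/\mu)/\mu$ and $s\beta\to\infty$. Applying the last limit at $s/\mu$ and using \eqref{eq:growth} again, we find
\begin{equation}\label{eq:scale}
\frac{\Lambda_+(s+w/\beta)}{\psi}\to e^w,\qquad\frac{\Lambda_-(s+w/\beta)}{\psi}\to\frac ba\,e^w,
\end{equation}
locally uniformly. By convexity, $\Lambda_\pm'(s+w/\beta)/x$ have the same limits. So replacing $s$ by $s+w/\beta$ multiplies both $L$ and $\psi$ by $e^w+o(1)$. This completes the proof of (a).

\textit{Tilting.} Suppose that $\Lambda_\pm'(s')=x'$ with $s'>0$, and put $I_\pm(x')=s'x'-\Lambda_\pm(s')$. Under the measure tilted by $e^{\pm s'X}$, the variable $\pm X$ has mean $x'$ and variance at most $V(s')/s'^2$. The inequalities of Markov and Chebyshev give
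$$\Prob(\pm X\ge x')\le e^{-I_\pm(x')},\qquad\Prob\big(\pm X\ge x'-2\sqrt{V(s')}/s'\big)\ge\tfrac34e^{-I_\pm(x')-2\sqrt{V(s')}}.$$
Let $|x'-x|\le3\eta$. By the derivative form of \eqref{eq:scale}, $s'=s+w/\beta$, where $w=o(1)$ for the upper sign and $w=\log(a/b)+o(1)$ for the lower sign. In both cases $s'\sim s$, and $\sqrt{V(s')}=o(s\eta)$ by \eqref{eq:var}. Since $sx=L+\psi$, $x/\beta=\psi$ and $I_+'(x')=s'$, we obtain
$$I_+(x')=L+(1+o(1))s(x'-x),\qquad I_-(x')=L+(\log(a/b)+o(1))\psi .$$
The choice $x'=x-\eta/2$ gives the first bound in (b). The second is Markov's inequality at $s$, using $\Lambda_-\le\Lambda_+$. The formula for $I_-$ gives (c).

Finally, for fixed $w$ and $w'$,
\begin{align*}
\log\E e^{sX+wN_++w'N_-}&=\tfrac a2\big(e^{w+\Lambda_+(s/\mu)}-1\big)+\tfrac b2\big(e^{w'+\Lambda_-(s/\mu)}-1\big)\\
&=(e^w+o(1))\psi .
\end{align*}
We may assume $\eps<1$. Markov's inequality with $(w,w')=(\log(1\pm\eps),0)$ and $(0,1)$ gives (d).
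\end{proof}

\subsection{From the tree to the graph.}\label{sec:transfer}
Fix $t=\lceil(\log\log n)^2\rceil$. The error in \eqref{eq:main} is then $o(1)$, for $t-1$ as well as for $t$. Given generation $t$ of the tree, of size $N$, the difference $X-X_t$ is a sum of $N$ independent terms distributed as $\pm\mu^{-t}(X-1)$. Its logarithmic moment generating function at $\pm\log^2n$ is at most $C_0N\mu^{-2t}\log^4n$, and overwhelmingly $N\prec d^t$. Therefore
\begin{equation}\label{eq:XXt}
|X-X_t|\le1\quad\mbox{overwhelmingly.}
\end{equation}

\textit{Counting.} Let $\mathcal A$ be a set of labeled trees, let $p=\Prob(\mathcal T_{t+1}\in\mathcal A)$, and let $N_{\mathcal A}$ count the $u$ with $G_{t+1}(u)\in\mathcal A$. By Lemma \ref{lem:tree}, $\E N_{\mathcal A}=(1+o(1))np+O(n^{-5})$. Overwhelmingly, each neighborhood meets at most $e^{Ct}$ others. So the same lemma gives $\mathrm{Var}\,N_{\mathcal A}\le Cn^{-3/4}(np)^2+e^{Ct}np+o(1)$, and w.h.p.
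\begin{equation}\label{eq:count}
np/2-e^{t^2}\le N_{\mathcal A}\le2np+e^{t^2}.
\end{equation}

\textit{Short cycles.} Call $u$ \emph{exceptional} if $G_{t+1}(u)$ is not a tree. The lollipop $K$ of such a vertex has at most $2t+3$ vertices. By \eqref{eq:lolli}, the expected number of such lollipops is $e^{O(t)}$, and w.h.p. there are $e^{O(t)}$ exceptional vertices. For an exceptional $u$, \eqref{eq:v} and \eqref{eq:cauchy} give
$$\bv(u)=\sum_{x\in K}c_x\,\mu^{-t}Y^{\bg}_t(x,K)+o(1),\qquad\sum_{x\in K}|c_x|\le C.$$
By Lemma \ref{lem:graph}(b), the neighborhood defining $Y^{\bg}_t(x,K)$ is a tree. Given $K\subset G$, Lemma \ref{lem:tree} shows that it is a tree with $|\mu^{-t}Y^{\bg}_t(x,K)|>y$ with probability at most $2\Prob(|X_t|>y)+O(n^{-5})\le Ce^{-y}+O(n^{-5})$. The number of neighbors of $u$ outside $K$ has an exponential tail as well. A union bound over the lollipops shows that w.h.p.
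\begin{equation}\label{eq:exc}
|\bv(u)|=O(t)\quad\mbox{and}\quad\deg u=O(t)\qquad\mbox{for all exceptional }u.
\end{equation}

\textit{Two cases.} In the remaining proofs $L$ is large, by the choice of $\delta$. Passing to subsequences, we may assume that we are in one of two cases.
\begin{itemize}
\item If $k\ge\sqrt n$, then all the bounds we aim for exceed $n^{1/3}$. We use \eqref{eq:count} in both directions. The terms $e^{t^2}$ and the exceptional vertices are negligible.
\item If $k<\sqrt n$, then $\psi$, $x$ and $L/\log L$ exceed $(\log n)^{1/2}$. By \eqref{eq:exc}, no exceptional vertex reaches the levels that we consider. We use \eqref{eq:count} for lower bounds, noting that $t^2=o(\psi^{3/4})$, and Markov's inequality for upper bounds.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:hot} and Corollary \ref{cor}}
\begin{proof}
Let $u$ not be exceptional. By \eqref{eq:main}, $\bg(u)\bv(u)$ is within $o(1)$ of $\bg(u)\mu^{-t}Y^{\bg}_t(u)$. This is a function of $G_{t+1}(u)$ whose law on the tree is that of $X_t$. By \eqref{eq:XXt}, we may therefore count vertices using the law of $X$, at the price of shifting levels by $2=o(\eta)$.

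Take $x$ and $\eta$ from Lemma \ref{lem:tail} with $L=\log(n/k)$, so that $ne^{-L}=k$. By part (b), w.h.p. at least $k$ vertices have $|\bv|>x-\eta-2$, and fewer than $k$ have $|\bv|>x+\eta+2$. Consequently
$$\#\{u:\bg(u)\bv(u)<-x-\eta-2\}\le\mathrm{err}(k)\le\#\{u:\bg(u)\bv(u)<-x+\eta+2\}.$$
By part (c), the corresponding events on the tree have $np=k(b/a)^{(1+o(1))\psi}$. This gives the upper bound. For the lower bound we may assume that $k(b/a)^{(1+\eps)\psi}\ge1$. In the second case we then have $np\ge(a/b)^{\eps\psi/2}\gg e^{t^2}$, so \eqref{eq:count} gives the lower bound in both cases. A vertex of the top $k$ is either misclassified or has $\bg(u)\bv(u)>x-\eta-2$. So the statement about neighbors follows from the upper bound and part (d).

For the corollary, take $k$ to be the integer part of $(a/b)^{(1\pm3\eps)\Psi(\log n)}$ with $\eps$ small. Then $L\sim\log n$ and $\Psi(L)\sim\Psi(\log n)$. So w.h.p. $\mathrm{err}(k)=0$ for the lower sign and $\mathrm{err}(k)\ge1$ for the upper sign. Taking $k=1$ above gives $\|\bv\|_\infty=(1+o(1))x$ with $L=\log n$, and Lemma \ref{lem:tail}(a) finishes the proof.
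\end{proof}

\subsection{Proof of Theorem \ref{thm:vote}}
\begin{proof}
\textit{The vote.} Put $p_\pm=\Prob(\pm X>\tau)$. By Lemma \ref{lem:tail}(b) and (c), $p_-/p_+$ is arbitrarily small if $\tau\in[x-2\eta,x-\eta]$ and the parameter $L$ of that lemma is large. So we can fix $\tau$, with $\pm\tau$ not atoms of $X$, and constants $\alpha,\beta>0$ such that
$$\alpha<\frac{ap_++bp_-}{2},\qquad\beta>\frac{ap_-+bp_+}{2},\qquad\frac\beta\alpha\le\Big(\frac ba\Big)^{1-\eps/2}.$$

Let $u$ not be exceptional. For a neighbor $w$, let $Z_j(w)$ be $\mu^{-j}$ times the sum of the labels $j$ generations below $w$ in $G_{t+1}(u)$. Applying \eqref{eq:main} with $t$ and with $t-1$ gives
$$\bv(w)=Z_t(w)+\mu^{-2}\sum_{w'\sim u,\,w'\ne w}Z_{t-2}(w')+o(1),\qquad\bv(u)=\mu^{-1}\sum_{w'\sim u}Z_{t-2}(w')+o(1).$$
Since $\lambda=\mu+O_\prec(\theta)$ and $\|\bv\|_\infty\prec1$, equation \eqref{eq:edge} shows that, uniformly,
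$$\lambda\xi(u,w)=\frac{Z_t(w)-\mu^{-2}Z_{t-2}(w)}{1-\mu^{-2}}+o(1).$$
On the tree, the fraction depends only on the subtree of $w$ and converges in law to $\bg(w)X$. Allow for the $o(1)$, and consider the children that surely vote correctly and those that possibly vote incorrectly. Their numbers are independent Poisson variables with bounded means, at least $\alpha$ and at most $\beta$ respectively. So for every $j\geq1$ the inequality $\bg(u)\bw(u)\ge j$ is implied by a tree event of probability at least $c\alpha^j/j!$. The inequality $\bg(u)\bw(u)\le-j$ implies a tree event of probability at most $\beta^j/j!$.

Let $k'=\max(k,e^{t^2})$, and let $j$ be the largest integer with $cn\alpha^j/j!\ge4k'$. Then $j=(1+o(1))L/\log L$ and $\log(k'/k)=o(j)$. By \eqref{eq:count}, w.h.p. at least $k$ vertices have $|\bw|\ge j$. So every mistake among the $k$ selected vertices has $\bg(u)\bw(u)\le-j$. For the corresponding tree event,
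$$np\le n\beta^j/j!\le Cjk'(\beta/\alpha)^j\le k\,(b/a)^{(1-3\eps/4)L/\log L},$$
where $C$ may depend on $\tau$. As in \S\ref{sec:transfer}, this proves (1).\\

\textit{The lower bound.} Let $j=\lceil(1+\eps/2)L/\log L\rceil$. A vertex has degree at least $j$ with probability at most $a^j/j!\le e^{-(1+\eps/4)L}$, and the same holds on the tree. As in \S\ref{sec:transfer}, w.h.p. fewer than $k/2$ vertices have such a degree. So at least $k/2$ of the selected vertices have degree less than $j$.

Condition on $G$ and on the randomness of the procedure. Changing the label of a vertex of degree less than $j$ multiplies the likelihood by at least $(b/a)^j(1-a/n)^n$. Hence, given all other labels, each of its two labels has probability at least $c(b/a)^j$. Revealing the labels one at a time, we see that for either naming of the clusters the number of mistakes dominates a binomial variable with mean at least $ck(b/a)^j/2$. For large $L$, this mean is at least twice $k(b/a)^{(1+\eps)L/\log L}$. If the latter quantity is less than 1, there is nothing to prove. Otherwise the mean tends to infinity in both cases of \S\ref{sec:transfer}, and Chebyshev's inequality gives (2).
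\end{proof}

\end{document}
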